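\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sd}{\mathcal{S}_\delta}
\newcommand{\Cd}{\mathcal{C}_\delta}
\newcommand{\KL}{\operatorname{KL}}
\allowdisplaybreaks

\title{Mediated Trust beyond Binary Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{vong} proves a mediated folk theorem for a seller with binary outputs and convex effort costs, and asks whether it extends. I prove a Nash-threat version for every finite simultaneous-move game with public monitoring and one long-lived player, provided that the short-lived players' incentives can be made strict. Only their obedience and his undetectable deviations restrict the interior payoffs that he can attain above the threat when patient. The same holds with several long-lived players under pairwise full rank. For trust games with arbitrary finite sets of efforts and outputs, I obtain the exact limit payoff set under no-tie and interiority conditions. In Vong's model, the seller's best payoff generically falls short of his Stackelberg payoff by $\exp(-\Theta(1/(1-\delta)))$. An example shows that the Nash threat cannot in general be lowered to the minmax payoff.
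\end{abstract}

\section{Introduction}

A patient player who faces a succession of myopic opponents often earns less than commitment would give him \citep{fkm,fl94}. In his best equilibrium, incentives can come only from punishment, and noisy monitoring makes punishment occur.

\citet{vong} shows that a mediator removes this loss in a model of trade. The mediator secretly rewards the seller with permission to shirk, and arranges these rewards so that the public record never tells buyers when one is due. The construction is a ladder of hidden states, which the seller climbs after good outputs and descends after bad ones. It uses binary outputs, convex effort costs, a concave success probability, and a buyer who moves first and in public. Vong closes by asking whether similar gains exist in more general settings.

I show that they do. In any finite game with public monitoring, mediated play obeys two static restrictions: short-lived players must be willing to follow their recommendations, and no long-lived player may have a profitable deviation that leaves the signal distribution unchanged. Let $\F$ be the closure of the set of payoffs that satisfy both. Theorem~\ref{thm:main} implies that, if the short-lived players' incentives can be made strict, every interior point of $\F$ that gives each long-lived player more than some static equilibrium does is attained when the long-lived players are sufficiently patient. The equilibria are exact and sequentially rational. With one long-lived player, the signal structure is unrestricted. With several, I assume pairwise full rank.

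The theorem covers simultaneous moves, where the short-lived players' actions may be hidden. It also covers sequential trust games, in which a buyer can refuse to trade. For the latter it gives the entire limit payoff set, with any finite sets of efforts and outputs, under no-tie and interiority conditions (Corollary~\ref{cor:trust}). Vong's main theorem is a special case.

Theorem~\ref{thm:rate} adds a rate of convergence, which is new even in Vong's model. There, any individually rational payoff generated by strictly mixing two adjacent efforts in one trade is approached at a speed exponential in $1/(1-\delta)$, where $\delta$ is the discount factor. Generically the Stackelberg payoff is of this kind, and I prove a lower bound of the same exponential order for it.

Mediation is less effective at delivering low payoffs. Proposition~\ref{prop:minmax} gives a two-by-two game in which every mediated equilibrium keeps the long-lived player a fixed distance above his minmax payoff. Thus the minmax version of the general theorem is false.

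\paragraph{Related literature.}
The closest work is \citet{vong}. From it I take the solution concept and the central idea of a hidden state whose conditional distribution never changes and which is occasionally redrawn. The same independence property appears in posterior matching \citep{sf} and in privacy-preserving signals \citep{sy}. What is new here is a way to reconcile it with incentives in an arbitrary finite game. One step adapts the logarithmic program of \citet{eg}. The passage from transfers to continuation payoffs is the self-generation argument of \citet{aps}, \citet{flm}, and \citet{fl94}, applied to blocks of periods as in \citet{km}.

\citet{tomala} characterizes recursive mediated equilibria among patient players, and \citet{sugaya} studies mediated limit payoffs without identifiability conditions. The link between enforceability and undetectable deviations is from \citet{rahman}. The difficulty in this paper is a different one, namely that short-lived players must obey after every public history. Commitment payoffs can also be obtained from commitment types \citep{fl92} or, in a sender--receiver game with state-independent sender preferences, from approximate equilibria \citep{jain}. I use neither. Finally, \citet{ht} and \citet{sw} find losses of power order $(1-\delta)^{1/2}$ in games among patient players, without and with a mediator. Their results do not cover the mixed targets of Theorem~\ref{thm:rate}.

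\section{What mediation cannot overcome}\label{sec:model}

There are $n\ge1$ long-lived players with discount factor $\delta\in(0,1)$. In each period $t=0,1,\dots$ they meet $m\ge1$ new short-lived players. An action profile is $c=(a,b)\in A\times B$, where $a$ lists the long-lived players' actions and $b$ the short-lived players' actions. It generates a public signal $y\in Y$ with probability $p(y|c)$ and expected payoffs $g(c)=(u(c),v(c))\in\R^{n+m}$. The sets $A$, $B$, and $Y$ are finite. Everyone sees all past signals, and each player recalls his or her own messages and actions. The payoff vector of the repeated game is $(1-\delta)\E\sum_t\delta^tg(c_t)$.

I consider two kinds of stage game. In a \emph{simultaneous-move game}, all players act at once. In a \emph{trust game}, there is one seller (long-lived) and one buyer (short-lived). The buyer chooses $b$, the seller sees $b$ and chooses an effort $a$, and the signal reveals $b$. The buyer has an action $0$, rejection, that gives both players zero. For each trade $b\ne0$, the seller has a myopic best reply $\sigma(b)$ with
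\[
u(\sigma(b),b)\ge0\ge v(\sigma(b),b).
\]
No order, convexity, or support conditions are imposed on either kind of game.

When $n\ge2$, and only then, I use \emph{pairwise full rank} \citep{flm}: for every $c$ and every two long-lived players $i\ne l$, the vectors
\[
p(\cdot|a_i',c_{-i})-p(\cdot|c)\quad(a_i'\ne a_i),\qquad
p(\cdot|a_l',c_{-l})-p(\cdot|c)\quad(a_l'\ne a_l)
\]
are jointly linearly independent.

A mediator commits to a device that sends private messages from finite sets at the start of each period, as a random function of past messages and signals \citep{forges,myerson}. A \emph{communication equilibrium} (CE) is a device together with a Nash equilibrium of the game it induces. Following \citet{gm} and \citet{vong}, it is a \emph{strong sequential communication equilibrium} (SSCE) if the strategies are sequentially rational under beliefs that are pointwise limits of Bayesian beliefs, computed from completely mixed strategies that converge to the equilibrium while the device stays fixed. Write $\Sd\subseteq\Cd$ for the sets of SSCE and CE payoff vectors.

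Let $\mu\in\Delta(A\times B)$ be a distribution of recommendations, with expected payoffs $g(\mu)$ and signal distribution $q_\mu$. In a simultaneous-move game, $\mu$ is \emph{obedient} if each action it recommends to a short-lived player is a best reply conditional on that recommendation. It is \emph{strictly obedient} if each such action is the unique best reply. In a trust game, $\mu$ is obedient if $\sum_a\mu(a,b)v(a,b)\ge0$ for every trade $b$ that it recommends, and strictly obedient if these inequalities are strict.

A \emph{deviation rule} $\phi$ for long-lived player $i$ replaces his recommended action by a draw from $\phi(\cdot|c)$. In a simultaneous-move game, $\phi$ may depend on $c$ only through $a_i$. In a trust game, it may depend on all of $c$. Let $\mu^\phi$ be the resulting distribution of actions.

\begin{definition}
A \emph{plan} is a distribution $\mu$ together with transfers $z(c,y)\in\R^{n+m}$, which depend on the recommended profile and the signal, such that no deviation rule of any long-lived player $i$ raises the expectation of $u_i+z_i$. Its \emph{value} is $\E[g+z]$ under obedience. A distribution is \emph{enforceable} if it belongs to some plan.
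\end{definition}

Transfers are only a way of accounting for continuation payoffs; no money changes hands. Define
\begin{align*}
\F&:=\text{closure of }\{g(\mu):\mu\text{ is obedient and enforceable}\},\\
\overline U_i&:=\sup\{u_i(\mu):\mu\text{ is strictly obedient and enforceable}\},\\
\underline U_i&:=\inf\{\E[u_i+z_i]:(\mu,z)\text{ is a plan, }\mu\text{ is obedient, and }z_i\ge0\}.
\end{align*}
The set $\F$ is convex. Taking $z=0$ shows that the threat payoff $\underline U_i$ is at most player $i$'s payoff in any static equilibrium.

\begin{proposition}\label{prop:outer}
For every $\delta$, $\Cd\subseteq\F$.
\end{proposition}

The reason is that the distribution of actions in each period of a CE is obedient and enforceable. All proofs are in Appendix~\ref{app:proofs}.

\section{Mediated efficiency in general games}

\begin{theorem}\label{thm:main}
Consider a simultaneous-move game or a trust game, and assume pairwise full rank if $n\ge2$. Let $x$ be an interior point of $\F$ with $\underline U_i<x_i<\overline U_i$ for every long-lived player $i$. Then there is $\delta_0<1$ such that $x\in\Sd$ for all $\delta\in(\delta_0,1)$.
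\end{theorem}

The upper bound $\overline U_i$ contains no deduction for the cost of providing incentives, and it is typically redundant. Call the game \emph{regular} if some strictly obedient, enforceable distribution recommends every short-lived action that any obedient, enforceable distribution recommends. For example, suppose that moves are simultaneous, $m=1$, and all distributions are enforceable. Then the game is regular if every short-lived action that is a best reply to some belief is the unique best reply to some belief.

\begin{corollary}\label{cor:regular}
Under the assumptions of Theorem~\ref{thm:main} on the game, suppose that it is regular.
\begin{enumerate}
\item[(i)] Every interior point of $\F$ that gives each long-lived player more than his lowest static equilibrium payoff is in $\Sd$ for all sufficiently high $\delta$.
\item[(ii)] Suppose that, for each long-lived player, some static equilibrium holds him to the payoff that he can guarantee in the stage game. Let $\F^*$ be the subset of $\F$ in which each gets at least this payoff. If $\F^*$ has nonempty interior, then $\Sd$ and $\Cd$ converge to $\F^*$ in Hausdorff distance as $\delta\to1$.
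\end{enumerate}
\end{corollary}

For trust games the limit is explicit. Let $A_b$ be the set of efforts $a$ for which no mixture $\alpha$ satisfies both $p(\cdot|\alpha,b)=p(\cdot|a,b)$ and $u(\alpha,b)>u(a,b)$. Let
\[
\F_b:=\{g(\alpha,b):\alpha\in\Delta(A_b),\ v(\alpha,b)\ge0\}.
\]

\begin{corollary}\label{cor:trust}
In a trust game, $\F=\operatorname{co}(\{(0,0)\}\cup\bigcup_{b\ne0}\F_b)$. Suppose that $\max_{a\in A_b}v(a,b)\ne0$ for every trade $b$, and that $\F^*=\{(U,V)\in\F:U\ge0\}$ has nonempty interior. Then every interior point of $\F^*$ is in $\Sd$ for all sufficiently high $\delta$, and
\[
\lim_{\delta\to1}\Sd=\lim_{\delta\to1}\Cd=\F^*.
\]
\end{corollary}

In the model of \citet{vong}, convexity gives $A_b=A$, maximal effort gives the buyer a positive payoff, and the seller's payoffs are nonnegative. Corollary~\ref{cor:trust} then reduces to his Theorem~1.

I now outline the proof of Theorem~\ref{thm:main}. The hard part is to give a long-lived player a high payoff. This requires a sequence of plans whose accumulated transfers to him stay below a fixed bound, since his continuation payoff cannot rise indefinitely. The mediator therefore keeps a hidden score $s$, adds each transfer to it, and relaxes its demands on the player as the score rises. The danger is that some public history makes a high score likely, in which case short-lived players stop obeying.

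Suppose that the score has density proportional to $e^{-\lambda s}$ in some region, and that signals have overall distribution $q$. A signal $y$ does not shift belief toward that region if the plan used there satisfies
\begin{equation}\label{eq:damped}
\E[e^{\lambda z};y]<q(y),
\end{equation}
where $\E[X;y]$ denotes the expectation of $X$ times the indicator of signal $y$. The proof produces such plans for a whole range of $\lambda$ and then joins them.

For small $\lambda$, it suffices that the transfer has a negative mean conditional on \emph{each} signal. I arrange this, at an arbitrarily small cost, near any enforceable target. Most of the time the player is fined in a way that enforces the target. Occasionally he is instead paid a rebate equal in expectation to the fines collected after the same signal, and is allowed to best respond to it.

For larger $\lambda$, I choose the behavior that maximizes his payoff less $1/\lambda$ times the relative entropy of its signal distribution $q'$ from $q$. The first-order condition of this problem is his incentive constraint under the transfer $\lambda^{-1}\log(q/q')$. That transfer makes the two sides of \eqref{eq:damped} equal for every signal at once, and its value is no lower than the target's.

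Finally, I give the score a density whose decay rate rises slowly with $s$. Almost all the mass lies where the first plan is used, so short-lived players obey. At the top, transfers are negative, so the score stays bounded. By \eqref{eq:damped}, after any signal the updated density lies below the original one. Scores that fall below zero are redrawn to fill the gap exactly, and the public history therefore reveals nothing about the score.

\section{The speed of convergence}

Theorem~\ref{thm:main} gives no estimate of the patience required. This section provides one for trust games. Call $(U,V)$ a \emph{mixed target} if $U>0$, $V\ge0$, and $(U,V)=g(\alpha,b)$ for a trade $b$ and a mixture $\alpha$ whose support consists of two efforts $a^-$ and $a^+$ with the following properties.
\begin{enumerate}
\item[(M1)] $u(a^-,b)>u(a^+,b)$ and $v(a^-,b)<v(a^+,b)$.
\item[(M2)] Every signal that can follow $b$ has positive probability under every effort, and has different probabilities under $a^-$ and $a^+$.
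\item[(M3)] For some $d>0$, both efforts are optimal in trade $b$ under the transfer
\[
\zeta(y):=d\,\frac{p(y|a^+,b)-p(y|a^-,b)}{p(y|\alpha,b)}.
\]
\end{enumerate}
With two efforts and any number of outputs, (M3) follows from the other two conditions. In Vong's model all three hold for every pair of adjacent efforts, because a transfer that makes adjacent efforts equally good makes both optimal \citep[Lemma~1]{vong}.

\begin{theorem}\label{thm:rate}
Let $x=(U,V)$ be a mixed target of a trust game, generated by trade $b$. There are constants $C_1,C_2>0$ such that the following hold for all sufficiently high $\delta$.
\begin{enumerate}
\item[(i)] Some SSCE payoff vector is within $\exp(-C_1/(1-\delta))$ of $x$.
\item[(ii)] Suppose that $x$ maximizes over $\F$ a linear function that is strictly lower at $(0,0)$ and on $\F_{b'}$ for every other trade $b'$. Then every CE payoff vector is at distance at least $\exp(-C_2/(1-\delta))$ from $x$. If that function is the seller's payoff, then his CE payoffs are at most $U-\exp(-C_2/(1-\delta))$.
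\end{enumerate}
\end{theorem}

Consider Vong's model in the generic case where a single trade yields the mixed-action Stackelberg payoff $\overline U$ and no pure effort in that trade gives the buyer exactly zero. Then $(\overline U,0)$ is generated by strictly mixing adjacent efforts, and both parts apply:
\[
\overline U-\sup\{U:(U,V)\in\Sd\}=\exp\big(-\Theta(1/(1-\delta))\big).
\]
Without mediation, or with recursive mediation, the corresponding gap is bounded away from zero \citep[Propositions~1 and~2]{vong}.

The equilibrium in part (i) uses a score with a two-sided exponential density. A seller with a low score repays it by working more often, and one with a high score collects it by working less often. These adjustments cancel from the buyer's point of view. Scores range over an interval of length proportional to $1/(1-\delta)$, and termination is needed only to correct for the exponentially small mass in the tails. For part (ii), a seller who always shirks must lose trade $b$ with substantial probability within order $1/(1-\delta)$ periods. The histories that cause this loss have at least exponentially small probability in equilibrium.

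\section{The limits of mediated punishment}

In a trust game, rejection is both a static equilibrium and the worst punishment. In other games one might hope to replace $\underline U_i$ in Theorem~\ref{thm:main} by the minmax payoff. Consider the following simultaneous-move game, in which the row player is long-lived:
\[
\begin{array}{c|cc}
 & \text{In} & \text{Out}\\\hline
H & -1,\ 1 & 1,\ 0\\
L & 0,\ -9 & 1,\ 0
\end{array}
\]
The signal reveals the column. After In, it also reveals an output, which is good with probability $3/4$ under $H$ and $1/4$ under $L$, and is bad otherwise.

Every distribution is enforceable, the game is regular, and $\F$ is the triangle with vertices $(1,0)$, $(-1,1)$, and $(-9/10,0)$. The row player's minmax payoff is zero. This is so even if the column player is restricted to best replies, since In is her strict best reply to $H$.

\begin{proposition}\label{prop:minmax}
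In this game, for every $\delta$, every CE gives the long-lived player at least $1/12$.
\end{proposition}

Hence an open set of strictly individually rational payoffs in $\F$ is unattainable. Holding the row player near zero requires the column players to choose In, which they do only if he usually plays $H$. He must then be rewarded for good outputs, and the proof shows that secrecy cannot remove the resulting rent.

\section{Concluding remarks}

The gains from mediation found by \citet{vong} do not depend on binary outputs, convex costs, or sequential moves. In regular games with one long-lived player, or with several under pairwise full rank, two static conditions describe the interior payoffs attainable above the threat levels. Some questions remain open. I have not determined the lowest limit payoff when the threat exceeds the minmax payoff, or the highest one in games that are not regular. Theorem~\ref{thm:rate} gives the order of the exponent but not its constant, and it does not cover targets generated by a pure effort.

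\appendix

\section{Preliminaries: transfers}

A lottery over plans $(\mu_k,z_k)$ with weights $\theta_k$ defines a plan with $\mu=\sum_k\theta_k\mu_k$ and $\mu(c)z(c,y)=\sum_k\theta_k\mu_k(c)z_k(c,y)$. Its incentive constraints, its value, and each $\E[z;y]$ are the corresponding averages. Obedience is also preserved by averaging, so $\F$ is convex.

The first lemma is a version of the duality in \citet{rahman}. The second follows \citet{flm}. Let $\mathbf e_i$ denote the unit vector of long-lived player $i$.

\begin{lemma}\label{lem:farkas}
A distribution $\mu$ is enforceable if and only if no long-lived player $i$ has a deviation rule $\phi$ that satisfies $u_i(\mu^\phi)>u_i(\mu)$ and leaves the signal distribution unchanged at every $c$ in the support of $\mu$.
\end{lemma}

\begin{proof}
Such a rule is profitable under any transfers. Conversely, player $i$'s constraints are linear inequalities in $z_i$, one for each piece of information on which a rule may condition and each alternative action. If they have no solution, Farkas' lemma gives nonnegative multipliers under which the coefficient of every $z_i(c,y)$ sums to zero and the payoff gains sum to a positive number. Scale the multipliers so that their total is at most one, use them as deviation probabilities, and put the remaining probability on obedience. This is the required rule.
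\end{proof}

\begin{lemma}\label{lem:balance}
Assume pairwise full rank if $n\ge2$.
\begin{enumerate}
\item[(i)] If $n\ge2$, each long-lived player $l$ has transfers under which $u_l+z_l$ has mean zero at every recommended profile, whatever action he takes.
\item[(ii)] If a unit vector $\nu\in\R^{n+m}$ is not of the form $\pm\mathbf e_i$, then every enforceable $\mu$ belongs to a plan with $\nu\cdot z\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), at each $c$ the equations that make $l$ indifferent among his actions have linearly independent coefficient vectors. Solve them and add a constant. For (ii), if $\nu$ has a nonzero short-lived coordinate, use the transfer in that coordinate, which is unconstrained, to make $\nu\cdot z=0$. Otherwise $\nu_i\nu_l\ne0$ for two long-lived players. Fix all other long-lived players' transfers by (i), and use $\nu\cdot z=0$ to express $z_i$ in terms of $z_l$. At each $c$, the equations that make both $i$ and $l$ indifferent are then linear in $z_l(c,\cdot)$, with independent coefficient vectors by pairwise full rank.
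\end{proof}

\section{Proofs}\label{app:proofs}

The devices below send only action recommendations, except that in a trust game the seller is also told the buyer's recommendation. They are described using hidden variables. Actions affect these variables only through signals. Taking the conditional distribution of current messages given past messages and signals therefore yields a device in the sense of Section~\ref{sec:model} that induces the same game.

\subsection{Proof of Proposition~\ref{prop:outer}}

Let $\mu_t$ be the distribution of the period-$t$ action profile in a CE. It is obedient, since a short-lived player can replace any one of her actions by another; in a trust game, the buyer can replace it by rejection. If $\mu_t$ were not enforceable, some player would have a rule $\phi$ as in Lemma~\ref{lem:farkas}. He could draw his equilibrium action in period $t$, replace it according to $\phi$, and afterwards behave as though he had played the action drawn. This raises his period-$t$ payoff and leaves the distribution of play in all other periods unchanged, a contradiction. Thus $g(\mu_t)\in\F$ for every $t$, and $\F$ is closed and convex. \qed

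\subsection{Proof of Theorem~\ref{thm:main}}

A \emph{scheme} consists of finitely many plans with a common value and a common marginal on $B$, a distribution $\rho$ over states, a lottery over the plans for each state, and a transition rule. In each period the mediator draws a plan given the state, draws and recommends a profile $c_t$ from that plan, observes $y_t$, records $z_t=z(c_t,y_t)$, and updates the state. Let $\bar\mu$ be the distribution of $c_t$ when the state has distribution $\rho$. For a unit vector $\nu$, a \emph{$\nu$-scheme} is a scheme with three properties.
\begin{enumerate}
\item[(S1)] $\bar\mu$ is obedient.
\item[(S2)] If the state has distribution $\rho$ and players obey, the next state has distribution $\rho$ conditional on each signal in the support of $q_{\bar\mu}$. After any other signal, it is drawn afresh from $\rho$.
\item[(S3)] For some $S\ge0$, $\sum_{t<T}\nu\cdot z_t\le S$ for all $T$ and all sequences of draws and signals.
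\end{enumerate}

\begin{lemma}\label{lem:scheme}
For each long-lived player $i$ and each $\gamma<\overline U_i$, there is an $\mathbf e_i$-scheme whose value to player $i$ is $\gamma$.
\end{lemma}

I first deduce the theorem from this lemma.

\paragraph{Step 1: a scheme for each direction.}
Let $W$ be a closed ball with center $x$ and radius $r>0$, all of whose points satisfy the hypotheses on $x$. For every unit vector $\nu$ there is a $\nu$-scheme whose value $\gamma^\nu$ satisfies
\[
3\eta_\nu:=\nu\cdot\gamma^\nu-\nu\cdot x-r>0.
\]
For $\nu=\mathbf e_i$, use Lemma~\ref{lem:scheme}. In the other cases one state and one plan suffice. For $\nu=-\mathbf e_i$, the plan comes from the definition of $\underline U_i$. For any other $\nu$, choose an obedient, enforceable $\mu$ with $\nu\cdot g(\mu)>\nu\cdot x+r$ and apply Lemma~\ref{lem:balance}(ii).

Let $S_\nu$ be the constant in (S3). Let $M_\nu$ bound $|z+w-\gamma^\nu|$ over the scheme's transfers and over $w\in W$. The open sets $O_\nu:=\{\nu':M_\nu|\nu'-\nu|<\eta_\nu\}$ cover the unit sphere. Fix a finite subcover, and then an integer $T\ge1$ with $T\eta_\nu\ge2S_\nu$ for each of its members.

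\paragraph{Step 2: the device.}
Divide time into blocks of $T$ periods. The mediator enters each block with a hidden vector $w\in W$, initially $x$. It writes $w-x=|w-x|\nu'$ for a unit vector $\nu'$, selects a member $O_\nu$ of the subcover that contains $\nu'$, and runs the $\nu$-scheme from a freshly drawn state. Counting periods from the start of the block, it then replaces $w$ by
\begin{equation}\label{eq:update}
w':=w+(1-\delta)\delta^{-T}G,\qquad G:=\sum_{t<T}\delta^t(z_t+w-\gamma^\nu).
\end{equation}
In a trust game, once a buyer disobeys, the device recommends rejection forever. Players follow their recommendations, and the seller plays $\sigma(b)$ in any trade $b$ that was not recommended.

I claim that $w'\in W$ when $\delta$ is high. The sum $\sum_{t<T}\delta^t\nu\cdot z_t$ is a convex combination of the undiscounted partial sums, so it is at most $S_\nu$. Also $\nu\cdot(w-\gamma^\nu)\le-3\eta_\nu$. Once $\sum_{t<T}\delta^t\ge T/2$, it follows that
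\[
\nu'\cdot G\le S_\nu-2\eta_\nu\sum_{t<T}\delta^t\le-\eta_\nu .
\]
If $|w-x|\ge r/2$, then
\[
|w'-x|^2\le|w-x|^2-r\eta_\nu(1-\delta)\delta^{-T}+\big((1-\delta)\delta^{-T}TM_\nu\big)^2\le r^2
\]
for high $\delta$. If $|w-x|<r/2$, it suffices that $|w'-w|\le r/2$, which also holds for high $\delta$. The threshold is uniform because the subcover is finite.

\paragraph{Step 3: payoffs and incentives.}
Let $\gamma_t$ be the value of the scheme in use in period $t$. Equation \eqref{eq:update} says that $\delta^Tw'=w+(1-\delta)\sum_{t<T}\delta^t(z_t-\gamma^\nu)$. Iterating over blocks, and using the boundedness of $W$, gives $x+(1-\delta)\sum_{t\ge0}\delta^t(z_t-\gamma_t)=0$. Hence, if $g_t$ denotes the payoffs from the actions actually taken,
\begin{equation}\label{eq:identity}
(1-\delta)\sum_{t\ge0}\delta^tg_t=x+(1-\delta)\sum_{t\ge0}\delta^t(g_t+z_t-\gamma_t).
\end{equation}
This holds on every path, excluding in a trust game those on which a buyer disobeys. Under obedience each term of the last sum has mean zero, so the payoff vector is $x$.

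To define beliefs, let each player tremble to a uniformly drawn action with a vanishing probability, independently across players and periods. There are countably many information sets, each with finitely many possible histories of messages, actions, schemes, and plans. Pass to a subsequence along which all beliefs over these histories converge.

Consider long-lived player $i$. Conditional on the past and on the current plan, the recommended profile is a fresh draw from that plan. By the definition of a plan, obedience maximizes the expectation of his current term in \eqref{eq:identity}, given his message. For the same reason, each later term has expectation at most zero under any strategy of his, and exactly zero under obedience. So obedience is optimal at each of his information sets.

Consider a short-lived player. Condition on her public history, on the current scheme, and on everything that preceded the last fresh draw of the state, whether at the start of the block or after a signal outside the support of $q_{\bar\mu}$. The signals since that draw have positive probability under obedience. By (S2) and induction, as trembles vanish the distribution of the current profile converges to $\bar\mu$. Every action that the scheme can recommend to her has positive probability under $\bar\mu$, because the plans share their marginal on $B$. Her limiting belief is thus a mixture, over schemes, of $\bar\mu$ conditioned on her recommendation. By (S1), she obeys. In a trust game this uses the fact that every deviation gives her at most zero.

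Finally, in a trust game, after a buyer disobeys the future does not depend on the seller's effort. Then $\sigma$ is optimal for him, and rejection is optimal for later buyers. The construction is therefore an SSCE. \qed

\medskip

It remains to prove Lemma~\ref{lem:scheme}. Fix $i$. Give every other long-lived player the transfers of Lemma~\ref{lem:balance}(i), and set the short-lived coordinates of $z(c,y)$ equal to $-v(c)$. For any distribution, these coordinates then have value zero and satisfy their incentive constraints. From now on $u$, $z$, values, and deviation rules refer to player $i$ alone. I need three further lemmas.

\begin{lemma}\label{lem:rebate}
Let $\mu$ be enforceable and $\theta\in(0,1)$. For some deviation rule $\phi$, the distribution $(1-\theta)\mu+\theta\mu^\phi$ belongs to a plan with $\E[z;y]=0$ for every $y$.
\end{lemma}

\begin{proof}
Take a plan $(\mu,z^0)$ and subtract a constant so that $z^0<0$. Put $k(y):=-\frac{1-\theta}{\theta}\E[z^0;y]$, which is positive on the support $Y_\mu$ of $q_\mu$ and zero elsewhere. Let $\phi$ maximize
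\[
u(\mu^\phi)+\sum_{y\in Y_\mu}k(y)\log q_{\mu^\phi}(y)
\]
over the compact convex set of deviation rules. The objective is upper semicontinuous and is finite at the obedient rule. So a maximizer exists, and $q_{\mu^\phi}>0$ on $Y_\mu$. Define $z^1(y):=k(y)/q_{\mu^\phi}(y)$ on $Y_\mu$ and $z^1(y):=0$ elsewhere. The first-order condition says that $\phi$ maximizes $u(\mu^\psi)+\sum_yq_{\mu^\psi}(y)z^1(y)$ over all rules $\psi$. A composition of deviation rules is a deviation rule, so $(\mu^\phi,z^1)$ is a plan. Mixing the two plans gives $\E[z;y]=(1-\theta)\E[z^0;y]+\theta k(y)=0$.
\end{proof}

For the next two lemmas, fix a reference distribution $\mu_0$. Let $q:=q_{\mu_0}$, with support $Y_0$. Say that a plan is \emph{$\lambda$-damped} if its signals lie in $Y_0$ under obedience and \eqref{eq:damped} holds for every $y\in Y_0$. Let $\Phi$ be the compact convex set of rules $\phi$ for which the signals of $\mu_0^\phi$ lie in $Y_0$. For $\lambda\in(0,\infty]$, define
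\[
K(\lambda):=\max_{\phi\in\Phi}\Big\{u(\mu_0^\phi)-\frac1\lambda\KL\big(q_{\mu_0^\phi}\,\big\|\,q\big)\Big\},
\]
where $\KL(q'\|q)=\sum_yq'(y)\log(q'(y)/q(y))$. This function is nondecreasing and is at least $u(\mu_0)$.

\begin{lemma}\label{lem:entropy}
Let $\gamma<K(\lambda)$. For some $\phi\in\Phi$, the distribution $\mu_0^\phi$ belongs to a plan of value $\gamma$ that is $\lambda$-damped if $\lambda<\infty$, and has $z<0$ if $\lambda=\infty$.
\end{lemma}

\begin{proof}
Let $\phi$ attain $K(\lambda)$, and let $q'$ be its signal distribution. If $\lambda<\infty$, then $q'>0$ on $Y_0$. Otherwise, moving toward the obedient rule would raise the objective, because $t\log t$ has slope $-\infty$ at zero. For $y\in Y_0$ set
\[
z(y):=\gamma-K(\lambda)-\frac1\lambda\log\frac{q'(y)}{q(y)},
\]
omitting the last term if $\lambda=\infty$. By the first-order condition, $\phi$ maximizes the expectation of $u+z$ over $\Phi$. Each of the finitely many pure rules outside $\Phi$ produces a signal outside $Y_0$ with positive probability. Setting $z$ sufficiently negative on those signals therefore makes $\phi$ optimal among all rules. As before, $(\mu_0^\phi,z)$ is a plan, and its value is $\gamma$. For $\lambda<\infty$ and $y\in Y_0$,
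\[
\E[e^{\lambda z};y]=e^{\lambda(\gamma-K(\lambda))}q(y)<q(y).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:density}
Let $\lambda_0\in(0,\infty)$, let $\gamma<K(\lambda_0)$, and let $P_0$ be a $\lambda_0$-damped plan of value $\gamma$. There are $\kappa>0$ and plans $P_1,\dots,P_J$ of value $\gamma$, with distributions of the form $\mu_0^\phi$ for $\phi\in\Phi$, such that the following holds for all large $N$. There are a positive function $f$ on $[0,3N]$ and, for each $s\in[0,3N]$, a lottery over $P_0,\dots,P_J$, with induced probabilities $\Pr_s$, for which:
\begin{enumerate}
\item[(a)] $f(s)\le e^{-\lambda_0s}$. On $[0,N]$ equality holds and the lottery selects $P_0$.
\item[(b)] $s+z(c,y)\le3N$ for every plan used at $s$ and all $(c,y)$.
\item[(c)] For every $y\in Y_0$ and every Borel set $E\subseteq[0,3N]$,
\[
\int_0^{3N}f(s)\Pr\nolimits_s(y,\ s+z\in E)\,ds\le(1-\kappa)\,q(y)\int_Ef(s)\,ds.
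\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_J$ be the plan that Lemma~\ref{lem:entropy} gives for $\lambda=\infty$. Its transfers are negative, so it is $\lambda_1$-damped for some $\lambda_1>\lambda_0$. Lemma~\ref{lem:entropy} also gives a $\lambda$-damped plan for each $\lambda\in(\lambda_0,\lambda_1)$, and each plan is damped for an open set of $\lambda$. Thus $[\lambda_0,\lambda_1]$ has a finite cover by relatively open sets on which plans $P_0,\dots,P_J$, respectively, are damped. Delete $\lambda_0$ from all sets but the first, and $\lambda_1$ from all but the last. Let $(\chi_k)$ be a continuous partition of unity subordinate to this cover. Then $\chi_0(\lambda_0)=\chi_J(\lambda_1)=1$. By compactness, there is $\kappa>0$ with
\begin{equation}\label{eq:slack}
\sum_k\chi_k(\lambda)\E_{P_k}[e^{\lambda z};y]\le(1-2\kappa)q(y)
\quad\text{for all }\lambda\in[\lambda_0,\lambda_1],\ y\in Y_0 .
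\end{equation}

Let $\Lambda(s)$ equal $\lambda_0$ on $[0,N]$, rise linearly on $[N,2N]$, and equal $\lambda_1$ on $[2N,3N]$. Put $f(s):=\exp(-\int_0^s\Lambda)$, and select $P_k=(\mu_k',z_k)$ at $s$ with probability $\chi_k(\Lambda(s))$. Part (a) is immediate. Part (b) holds once $N$ exceeds all transfers in absolute value, since only $P_J$ is used on $[2N,3N]$.

The left side of (c), as a measure in $E$, has density at $s'$ equal to
\[
\sum_{k,c}\mu_k'(c)\,p(y|c)\,\chi_k(\Lambda(s_{kc}))\,f(s_{kc}),\qquad s_{kc}:=s'-z_k(c,y),
\]
where terms with $s_{kc}\notin[0,3N]$ are omitted. Transfers are bounded and $\Lambda$ has slope $O(1/N)$. So, uniformly in $s'$ as $N\to\infty$,
\[
\chi_k(\Lambda(s_{kc}))=\chi_k(\Lambda(s'))+o(1),\qquad
\frac{f(s_{kc})}{f(s')}=e^{\Lambda(s')z_k(c,y)}+o(1).
\]
By \eqref{eq:slack}, the density is at most $[(1-2\kappa)q(y)+o(1)]f(s')$. This proves (c).
\end{proof}

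\begin{proof}[Proof of Lemma~\ref{lem:scheme}]
Choose a strictly obedient, enforceable $\mu$ with $u(\mu)>\gamma$. Deviation rules preserve the marginal on $B$. So for small $\theta$, Lemma~\ref{lem:rebate} gives a plan whose distribution $\mu_0$ is strictly obedient and has $u(\mu_0)>\gamma$. Use $\mu_0$ as the reference distribution. Subtract $u(\mu_0)-\gamma$ from the transfers to obtain a plan $P_0$ of value $\gamma$ with $\E[z;y]<0$ for all $y\in Y_0$. The function $\lambda\mapsto\E[e^{\lambda z};y]$ equals $q(y)$ at zero and has a negative derivative there. Hence $P_0$ is $\lambda_0$-damped for some $\lambda_0>0$. Since $K(\lambda_0)\ge u(\mu_0)>\gamma$, Lemma~\ref{lem:density} applies.

Take $[0,3N]$ as the state space, let $\rho$ have density proportional to $f$, and use the lotteries of that lemma. By (a), $\rho([0,N])\to1$, so $\bar\mu\to\mu_0$ as $N\to\infty$. All the plans share a marginal on $B$. I can therefore fix $N$, larger than all transfers in absolute value, such that $\bar\mu$ is strictly obedient and $q_{\bar\mu}(y)>(1-\kappa)q(y)$ on $Y_0$. This gives (S1). By (c), for each $y\in Y_0$,
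\[
R_y(E):=q_{\bar\mu}(y)\rho(E)-\Pr(y,\ s+z\in E)
\]
defines a nonzero positive measure on $[0,3N]$, where $s$ has distribution $\rho$. By (b), its total mass is $\Pr(y,\ s+z<0)$.

After $y\in Y_0$, let the next state be $s+z$ if $s+z\ge0$. Otherwise draw it from $R_y$, normalized to have mass one. The joint probability of $y$ and a next state in $E$ is then
\[
\Pr(y,\ s+z\in E)+R_y(E)=q_{\bar\mu}(y)\rho(E).
\]
After $y\notin Y_0$, draw the next state from $\rho$. This gives (S2).

Finally, lower all transfers after signals outside $Y_0$ to $-3N$. This changes no value and only relaxes incentive constraints. Every transition now satisfies $s_{t+1}\ge s_t+z_t$. Thus $\sum_{t<T}z_t\le s_T-s_0\le3N$, which is (S3).
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:regular} and~\ref{cor:trust}}

Let $\mu^\circ$ be the distribution in the definition of regularity. If $\mu$ is obedient and enforceable, then $(1-\theta)\mu+\theta\mu^\circ$ is strictly obedient and enforceable for every $\theta\in(0,1]$. Hence $\overline U_i=\max_{x\in\F}x_i$, and Corollary~\ref{cor:regular}(i) follows from Theorem~\ref{thm:main}. In (ii), Proposition~\ref{prop:outer} and the players' guarantees give $\Sd\subseteq\Cd\subseteq\F^*$. Since $\F^*$ is compact and convex with nonempty interior, it has a finite $\varepsilon$-net of interior points for each $\varepsilon>0$. By (i), all of them are in $\Sd$ for high $\delta$.

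In a trust game, Lemma~\ref{lem:farkas} shows that $\mu$ is enforceable exactly when it recommends only efforts in $A_b$ in each trade $b$. This gives the formula for $\F$. Under the no-tie condition, each trade recommended by an obedient, enforceable distribution has an effort in $A_b$ that gives the buyer a positive payoff. A lottery over these pairs and rejection shows that the game is regular. Rejection, with $\sigma$ played in every trade, is a static equilibrium, and it holds the seller to the payoff zero that $\sigma$ guarantees. Now apply Corollary~\ref{cor:regular}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Steps 1--5 prove (i), and Step 6 proves (ii). In Steps 1--5, suppress $b$ and use $\alpha$ as the reference distribution, so that $q=p(\cdot|\alpha)$. Let $\alpha_\theta$ be obtained from $\alpha$ by moving probability $\theta d$ from $a^+$ to $a^-$. Then
\[
p(y|\alpha_\theta)=q(y)(1-\theta\zeta(y)).
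\]
Fix $\lambda>0$ such that $\alpha_\lambda$ and $\alpha_{-\lambda}$ are probability distributions. Since $\zeta$ has mean zero under $q$, (M3) implies that $(\alpha_{\pm\lambda},\zeta)$ are plans of value $U$. Define
\[
\psi_k(x):=(x-k)_+\ \text{ for }k\ge0,\qquad \psi_k(x):=(k-x)_+\ \text{ for }k<0 .
\]
Note that $0\le\psi_k(x)\le|x|$, and that $\psi_k(x)=0$ if $|x|\le|k|$.

I use the following form of a theorem of \citet{strassen}. Suppose that bounded random variables $X$ and $X'$ have the same mean and satisfy $\E(X-k)_+\le\E(X'-k)_+$ for all $k$. Then they can be coupled so that $\E[X'|X]=X$. Given equal means, these inequalities are equivalent to $\E\psi_k(X)\le\E\psi_k(X')$ for all $k$.

\paragraph{Step 1: an unbounded benchmark.}
Let $s^\circ$ have density $\ell(s)=\frac\lambda2e^{-\lambda|s|}$. Let effort be drawn from $\alpha_\lambda$ if $s^\circ\ge0$ and from $\alpha_{-\lambda}$ otherwise. The joint density of $(s^\circ,y)$ is $q(y)[\ell(s)+\zeta(y)\ell'(s)]$. So $y$ has distribution $q$ and, writing $\zeta$ for $\zeta(y)$, $\E[s^\circ+\zeta|y]=0$. Let $\Gamma(k):=\E(s^\circ-k)_+$, so that $\Gamma''=\ell$. Integration by parts and Taylor's theorem give
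\[
\E[(s^\circ+\zeta-k)_+|y]=\Gamma(k-\zeta)+\zeta\Gamma'(k-\zeta)=\Gamma(k)-\tfrac12\zeta^2\ell(k')
\]
for some $k'$ with $|k'-k|\le|\zeta|$. Put $\kappa_1:=\frac\lambda{12}\min_y\zeta(y)^2e^{-\lambda|\zeta(y)|}$, which is positive by (M2). Since the means agree,
\begin{equation}\label{eq:laplace}
\E[\psi_k(s^\circ+\zeta)|y]\le\E\psi_k(s^\circ)-3\kappa_1e^{-\lambda|k|}\quad\text{for all }k .
\end{equation}

\paragraph{Step 2: bounded scores.}
The plan $(\alpha_\lambda,\zeta)$ is $\lambda$-damped, because $(1-t)e^t<1$ for $t\ne0$. Also $K(\lambda)>U$, because $u(\alpha_\theta)-U$ is a positive multiple of $\theta$ while $\KL(p(\cdot|\alpha_\theta)\|q)=O(\theta^2)$. Fix $h\in(0,\min\{\kappa_1,U/2\})$ so small that $U+h<K(\lambda)$ and $P_0:=(\alpha_\lambda,\zeta+h)$ is $\lambda$-damped. Apply Lemma~\ref{lem:density} with $\lambda_0=\lambda$ and $\gamma=U+h$, and set
\[
N:=\frac{h}{3(1-\delta)},\qquad\omega:=e^{-\lambda N/4},\qquad D:=\frac{\delta(U-\omega)}{1-\delta}.
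\]
All statements below are for high $\delta$, and the constants in $O(\cdot)$ do not depend on $\delta$ or $k$. In particular $D\ge4N$.

Let $\rho$ have density proportional to $(1+\omega^3)e^{\lambda s}$ on $[-N,0)$ and to $f(s)$ on $[0,3N]$, with the same constant of proportionality. At $s<0$, use the plan $(\alpha_{-\lambda},\zeta)$. At $s\ge0$, use the lottery of Lemma~\ref{lem:density} with every transfer lowered by $h$. Each plan now has value $U$. Let $z$ denote the resulting transfer, which is bounded independently of $\delta$, and put
\[
X:=s+z-\omega .
\]
By Lemma~\ref{lem:density}(b), $-2N\le X\le3N-h=3\delta N$ always.

Let $s$ have distribution $\rho$. Its density is at most $2\ell$. On $[-N,N]$, the density is $(1+O(\omega^3))\ell$ and the plans are those of Step 1. Outside that interval, both $s$ and $s^\circ$ have mass $O(\omega^4)$ and first absolute moment $O(N\omega^4)=O(\omega^3)$. Consequently
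\begin{equation}\label{eq:means}
\Pr(y)=q(y)+O(\omega^3),\qquad\E s=O(\omega^3),\qquad\E[X|y]=-\omega+O(\omega^3),
\end{equation}
and, by \eqref{eq:laplace},
\begin{equation}\label{eq:near}
\E[\psi_k(s+z)|y]\le\E\psi_k(s)-3\kappa_1e^{-\lambda|k|}+O(\omega^3).
\end{equation}
The expected stage payoffs are $(\bar u,\bar v)=(U,V)+O(\omega^3)$. The mass of $[-N,0)$ exceeds that of $[0,N]$ by $(\frac12+o(1))\omega^3$, so
\begin{equation}\label{eq:buyer}
\bar v=V+\big(\tfrac12+o(1)\big)\omega^3\lambda d\,[v(a^+)-v(a^-)]+O(\omega^4)>0 .
\end{equation}

\paragraph{Step 3: a convex-order comparison.}
Define $\eta_y$ by $\E[X|y]=(1-\eta_y)\delta\E s-\eta_yD$. By \eqref{eq:means}, $\eta_yD=(1+o(1))\omega$, so $\eta_y\in(0,1)$. I claim that for every $k$,
\begin{equation}\label{eq:convex}
\E[\psi_k(X)|y]\le(1-\eta_y)\E\psi_k(\delta s)+\eta_y\psi_k(-D).
\end{equation}

Suppose first that $k>N/2$. Negative states contribute nothing to the left side. Lemma~\ref{lem:density}(b) and (c) apply to $s+z+h$, and $s-h\le\delta s$. Hence
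\[
\E[\psi_k(X);y]\le(1-\kappa)q(y)\E(s-h-k)_+\le(1-\kappa)q(y)\E\psi_k(\delta s).
\]
Since $\Pr(y)\to q(y)$ and $\eta_y\to0$, \eqref{eq:convex} follows.

Suppose next that $|k|\le N/2$. Then $e^{-\lambda|k|}\ge\omega^2$, so the error term in \eqref{eq:near} is $O(\omega e^{-\lambda|k|})$. The density bound $2\ell$ gives three more estimates:
\begin{align*}
\E[\psi_k(X)-\psi_k(s+z)|y]&\le\omega\Pr(|X|>|k|\mid y)=O(\omega e^{-\lambda|k|}),\\
\E[\psi_k(s)-\psi_k(\delta s)]&\le h\Pr(|s|>|k|)\le2\kappa_1e^{-\lambda|k|},\\
\eta_y\E\psi_k(\delta s)&=O(\omega e^{-\lambda|k|}).
\end{align*}
Together with \eqref{eq:near}, they show that the right side of \eqref{eq:convex} exceeds the left by at least $(\kappa_1-O(\omega))e^{-\lambda|k|}>0$.

Suppose finally that $k<-N/2$. The left side is zero if $k\le-2N$. Otherwise it is at most $\E[\psi_{-N/2}(X)|y]=O(\omega^2)$, while the right side is at least $\eta_y(D-2N)\ge\eta_yD/2=(\frac12+o(1))\omega$. This proves the claim.

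\paragraph{Step 4: the device.}
By Strassen's theorem, for each $y$ there is a rule for drawing $X'$ given $X$, with mean $X$, that has the following property when $s$ has distribution $\rho$ and the seller obeys. Conditional on $y$, $X'=-D$ with probability $\eta_y$, and otherwise $X'/\delta$ has distribution $\rho$. On the null set of values of $X$ where the theorem does not specify such a draw, use the lottery on $\{-D,3\delta N\}$ with mean $X$.

The device draws the initial state from $\rho$. In each state it recommends trade $b$ and an effort drawn as in Step 2. After the signal it computes $X$ and draws $X'$. If $X'=-D$, or if the buyer has disobeyed, it recommends rejection forever. Otherwise the next state is $X'/\delta$. Players obey, and the seller plays $\sigma$ in trades that were not recommended.

\paragraph{Step 5: payoffs and incentives.}
Promise the seller $w(s):=U-\omega+(1-\delta)s$ in state $s$, and zero after termination. In either case the next promise is $U-\omega+(1-\delta)X'/\delta$. Since $X'$ has mean $X$, his current payoff $u$ and expected next promise combine to give
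\[
(1-\delta)u+\delta(U-\omega)+(1-\delta)X=w(s)+(1-\delta)(u+z-U).
\]
Every plan has value $U$ and makes obedience maximize the expectation of $u+z$. The promises are bounded, so they are his continuation payoffs, and obedience is optimal under any belief about the state.

A public history followed by a trade recommendation has positive probability under obedience. By induction, the state then has conditional distribution $\rho$, so the buyer obeys by \eqref{eq:buyer}. Behavior after termination or a buyer's deviation, and the consistency of beliefs, are handled as in the proof of Theorem~\ref{thm:main}. The construction is an SSCE.

Its payoff vector is $\tau(\bar u,\bar v)$, where $\tau$ is the expected discounted frequency of trade. Since $\tau\bar u=\E w(s)=U+O(\omega)$ and $U>0$, we have $\tau=1+O(\omega)$. The payoff vector is thus within $O(\omega)$ of $x$. Because $\omega=\exp(-\lambda h/(12(1-\delta)))$, this proves (i).

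\paragraph{Step 6: the lower bound.}
Write the linear function as $x'\mapsto\nu\cdot x'$ with $|\nu|=1$. Let $\beta>0$ be the smallest amount by which it falls short of $\nu\cdot x$ at the origin and on the other sets $\F_{b'}$. Consider a CE with payoff vector $x'=(U',V')$, and a number $\Delta\ge0$ such that
\[
\nu\cdot(x-x')\le\Delta\qquad\text{and}\qquad U'\le U+\Delta .
\]
One may take $\Delta=|x-x'|$ in general, and $\Delta=U-U'$ if $\nu=(1,0)$. By the proof of Proposition~\ref{prop:outer}, the expected period-$t$ payoffs conditional on any trade $b'$ lie in $\F_{b'}$. Hence
\[
(1-\delta)\sum_t\delta^t\Pr(b_t\ne b)\le\Delta/\beta .
\]

Let the seller deviate to $\sigma$ in every period, and let $\underline p>0$ be the smallest signal probability in trade $b$. Consider a history of messages, buyer actions, and signals that ends with the first action other than $b$, in period $t$. The factors that the device and the buyers contribute to its probability are unchanged by the deviation. Each of its $t$ signals has conditional probability at least $\underline p$ in equilibrium. So the deviation multiplies its probability by at most $\underline p^{-t}$. Under the deviation, some buyer before period $T$ therefore departs from $b$ with probability at most $(\underline p\delta)^{-T}\Delta/(\beta(1-\delta))$.

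The deviation earns $\hat u:=u(\sigma(b),b)>U$ in trade $b$, and at least zero otherwise. Thus
\[
U+\Delta\ge U'\ge\hat u\left(1-\delta^T-\frac{(\underline p\delta)^{-T}\Delta}{\beta(1-\delta)}\right).
\]
Take the least $T$ with $\hat u\delta^T\le(\hat u-U)/2$, so that $T=O(1/(1-\delta))$. Then
\[
\Delta\left(1+\frac{\hat u(\underline p\delta)^{-T}}{\beta(1-\delta)}\right)\ge\frac{\hat u-U}2 ,
\]
which proves (ii). \qed

\subsection{Proof of Proposition~\ref{prop:minmax}}

Fix a CE and put $\varepsilon:=(1-\delta)/\delta$ and $k:=1/12$. Let $w_t\in[-1,1]$ be the long-lived player's continuation payoff given his private history $h_t$ at the start of period $t$. Define $z_t:=(w_{t+1}-w_t)/\varepsilon$, so that $\E[u_t+z_t|h_t]=w_t$.

Assign weights to the signals by
\[
\xi(\text{Out})=1,\qquad\xi(\text{good})=\tfrac{5}{17},\qquad\xi(\text{bad})=\tfrac{45}{17}.
\]
Conditional on a public history and on In, the probability $\theta$ of $L$ is at most $1/10$, since otherwise the short-lived player would gain by switching to Out. The conditional mean of $\xi$ is then $\frac{15}{17}(1+\frac43\theta)\le1$. It follows that $Z_t:=\prod_{t'<t}\xi(y_{t'})$ satisfies $\E Z_t\le1$.

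Next, condition on $h_t$, the long-lived player's current message, and both current actions. I claim that on every such event of positive probability,
\begin{equation}\label{eq:local}
\E[u_t+z_t]+\log\E[\xi e^{-z_t}]\ge k .
\end{equation}
After Out, the left side equals $1$. After $(L,\text{In})$, Jensen's inequality bounds it below by $\E\log\xi=\log\frac{15}{17}+\frac12\log3>k$. After $(H,\text{In})$, note that the player could have chosen $L$ and continued as though he had chosen $H$. This changes nothing after Out. After In, it saves one unit and lowers the probability of a good output by $1/2$. Hence $z_t(\text{good})-z_t(\text{bad})\ge2$, and so $\E[u_t+z_t]\ge z_t(\text{bad})+\frac12$. Also $\E[\xi e^{-z_t}]\ge\frac{45}{68}e^{-z_t(\text{bad})}$. Since $\frac12+\log\frac{45}{68}>0.087>k$, the claim holds.

Exponentiating \eqref{eq:local} and averaging with Jensen's inequality gives $\E[\xi e^{-z_t}|h_t]\ge e^{k-w_t}$. Put $Q_t:=\E[Z_te^{-w_t/\varepsilon}]$. By H\"older's inequality and $\E Z_t\le1$,
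\[
Q_{t+1}\ge e^k\,\E\big[Z_te^{-(1+\varepsilon)w_t/\varepsilon}\big]\ge e^kQ_t^{1+\varepsilon}.
\]
Since $Q_0=e^{-w_0/\varepsilon}$, induction yields
\[
\log Q_t+k/\varepsilon\ge(1+\varepsilon)^t(k-w_0)/\varepsilon .
\]
But $Q_t\le e^{1/\varepsilon}$ for every $t$. Therefore $w_0\ge k$. \qed

\end{document}
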